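\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathsf M}
\newcommand{\val}{\operatorname{val}}

\title{Sequential Case of Locks, Bombs and Testing Model:\\ Exact Exponential Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a sequential version of the Locks, Bombs and Testing game. Defender locks $k$ of $n$ boxes. Attacker makes $N$ imperfect binary tests, choosing each box after seeing the earlier results, and then allocates $m$ bombs. We find the exact exponential rate at which Attacker's shortfall vanishes, and explicit strategies attaining this rate, in three settings. The main one is the symmetrical model with fixed $m$ and arbitrary informative sensitivity $a<1$ and specificity $b<1$. The rate has a closed form. It is attained by always testing the worst box on the current target list if $b\ge a$, and the best box off the list if $a\ge b$. The second setting has equal values, different tests in different boxes and a growing number of imperfect bombs. It gives the trade-off between tests and bombs. The third has fixed $m$, different tests and generic unequal values. Optimality is proved for the rates, not for each finite $N$.
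\end{abstract}

\noindent\textbf{MSC:} 91A27, 90B40, 62L05.

\section{Introduction. Sequential LBT Model. Main Results}\label{INT}

In attack-defense games of Colonel Blotto type, see (Roberson, 2006) \cite{rob06}, both players commit their resources without any reconnaissance. The Locks, Bombs and Testing (LBT) model of (Sonin, 2019) \cite{son19} lets the attacking player run one imperfect test at every site first. Its symmetrical case was solved in (Sonin, 2023) \cite{son23}, and a one-player relative in (Grabchak, Li and Sonin, 2026) \cite{gls26}. In these papers testing involves no decision. The concluding discussion in \cite{son23} proposes two extensions: a model that unfolds in time, and a model in which a limited resource is divided between testing and other uses.

In this paper the tests are a resource that is spent one unit at a time. We ask which box should be tested next, how much $N$ tests are worth, and how tests trade against bombs.

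\subsection{Setup for Sequential LBT}

There are $n$ boxes with values $c_1\ge\dots\ge c_n>0$. Defender (DF) puts $k$ locks, $1\le k\le n-1$, into different boxes. We denote by $G$ the set of \emph{unlocked} boxes and put $h=|G|=n-k$.

A test of box $i$ gives a plus with probability $a_i$ (the sensitivity) if the box is locked, and a minus with probability $b_i$ (the specificity) if it is unlocked. Throughout the paper
\begin{equation}\label{ass}
0<a_i<1,\qquad 0<b_i<1,\qquad a_i+b_i>1 .
\end{equation}
Attacker (AT) makes $N$ tests. She chooses each box after seeing all earlier results and may return to a box any number of times. Given $G$, the errors of different tests are independent.

After the last test AT puts $u_i$ bombs into box $i$, with $\sum_iu_i=m\ge1$. A locked box survives. An unlocked box is destroyed with probability $p(u_i)=1-(1-p)^{u_i}$, where $0<p\le1$ and $p(0)=0$. The model is \emph{symmetrical} if $c_i=1$, $a_i=a$ and $b_i=b$ for all $i$.

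\subsection{Goals and Strategies}

AT maximizes, and DF minimizes, the expectation of the damage $\sum_{i\in G}c_ip(u_i)$. Both players may randomize. This is a finite zero-sum game, and we denote its value by $v_N(m)$. It does not exceed the value with visible locks,
\[
v_\infty(m)=\min_G\max_u\sum_{i\in G}c_ip(u_i).
\]
The difference $v_\infty(m)-v_N(m)$ is what secrecy is still worth to DF after $N$ tests.

\subsection{Main Results}

Our main result, Theorem \ref{th1}, concerns the symmetrical model with fixed $m$ (with $m<n$ if $p=1$). It states that
\[
v_\infty(m)-v_N(m)=\exp\{-NR_1+O(\sqrt N)\},
\]
where $R_1$ is given by two explicit inequalities, see (\ref{R1}). The rate is attained by a simple rule. AT ranks the boxes by their likelihood ratios and regards the best ones as her current target list. If $b\ge a$, she always tests the last box on the list. If $a\ge b$, she always tests the first box off the list. The rule does not use $N$, and the choice between its two forms does not depend on $n$, $k$ or $m$.

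Theorem \ref{th2} treats equal values, arbitrary $a_i,b_i$ and $p<1$, when $m$ grows together with $N$. It gives the exponential order of the expected number of surviving unlocked boxes as a function of both resources. Theorem \ref{th3} treats arbitrary $a_i,b_i$ and fixed $m$, when $c_k>c_{k+1}$ and the best allocation against locks in boxes $1,\dots,k$ is unique. This case is much easier, and its rate is a single Kullback--Leibler divergence.

The closest earlier work is in the sequential design of experiments, started by (Chernoff, 1959) \cite{che59}. For one target, a fixed number of tests and a symmetry assumption, which for binary tests means $a=b$, (Casta\~n\'on, 1995) \cite{cas95} proved that it is exactly optimal to test one of the two most likely boxes. For $L$ targets, (Cohen and Zhao, 2015) \cite{cz15} introduced the rules that test the box of rank $L$ or $L+1$, so the rules themselves are not new. They proved asymptotic optimality when the number of tests is a stopping time whose mean is charged. In that problem the rates are different, and the choice of rank depends on the numbers of boxes and targets.

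With a fixed number of tests and two hypotheses, adaptivity does not improve the rate (Hayashi, 2009) \cite{hay09}. For more hypotheses, (Nitinawarat, Atia and Veeravalli, 2013) \cite{nav13} gave upper and lower bounds on the best adaptive rate. For the related problem of best arm identification see (Komiyama, Tsuchiya and Honda, 2022) \cite{kth22}. For three boxes, one target and $a=b$, our formula reduces to the feedback exponent of (Berlekamp, 1964) \cite{ber64}. We know of no earlier determination of the rate for general $n,k,m,a,b$. The main difficulty is to rule out strategies that exploit the known deadline. This is done by an exchange argument, Lemma \ref{exch}.

Section \ref{PREM} contains auxiliary formulas. The three theorems are formulated and proved in Sections \ref{SYM}, \ref{TRADE} and \ref{UNEQ}. Section \ref{GEN} lists open problems, and the Appendix contains three technical proofs. Constants in $O(\cdot)$ may depend on all parameters of the model except $N$, and in Theorem \ref{th2} they do not depend on $m$ either.

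\section{Preliminary Formulas and Auxiliary Results}\label{PREM}

\subsection{Scores and the Function $\psi$}

The \emph{score} $x_i$ of box $i$ starts at zero. Each test of this box adds to it the increment $\xi=\log\frac{b_i}{1-a_i}>0$ after a minus and $\xi=\log\frac{1-b_i}{a_i}<0$ after a plus. Let $K$ be the largest possible $|\xi|$. For a vector $x$ we write $x(J)=\sum_{i\in J}x_i$, and $x_{(1)}\ge\dots\ge x_{(n)}$ for its ordered coordinates. Ties are broken arbitrarily.

Fix a strategy of AT. Let $P_G$ be the law of the test results given $G$, and let $P_0$, $\E_0$ refer to the fictitious situation in which all $n$ boxes are locked. Put
\[
\psi_i(s)=-\log\big[b_i^s(1-a_i)^{1-s}+(1-b_i)^sa_i^{1-s}\big],\qquad 0\le s\le1 .
\]
If $x$ is the final vector of scores and $\xi$ is the increment in a test of box $i$, then
\begin{equation}\label{lr}
\frac{dP_G}{dP_0}=e^{x(G)},\qquad \E_0[e^{s\xi}\mid\text{past}]=e^{-\psi_i(s)} .
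\end{equation}

In the symmetrical model we drop the subindex. The function $\psi$ is strictly concave and vanishes at $0$ and $1$. Let $C=\psi(s_*)$ be its maximum, the Chernoff information of the test. For $0\le R\le C$ define $\alpha=\alpha(R)$ and $\beta=\beta(R)$ by
\begin{equation}\label{ab}
\psi(\alpha)=\psi(1-\beta)=R,\qquad \alpha\le s_*\le1-\beta .
\end{equation}
Both are continuous increasing functions of $R$ that vanish at $R=0$.

Let $D(\theta\|\theta')$ be the Kullback--Leibler divergence between Bernoulli laws. The letter $\theta$ will always denote a probability of a minus. The divergences from a locked and an unlocked box are $d_L(\theta)=D(\theta\|1-a)$ and $d_U(\theta)=D(\theta\|b)$. Both are convex and nonnegative. With $\theta_s=b^s(1-a)^{1-s}e^{\psi(s)}$, direct calculation gives
\begin{gather}
(1-s)d_L(\theta)+sd_U(\theta)=\psi(s)+D(\theta\|\theta_s),\label{var}\\
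d_L(\theta_s)=\psi(s)-s\psi'(s),\qquad d_U(\theta_s)=\psi(s)+(1-s)\psi'(s).\label{tilt}
\end{gather}

The next lemma describes the asymmetry between sensitivity and specificity.

\begin{lemma}\label{mirror}
Let $b\ge a$. Then

a) $\psi(s)\ge\psi(1-s)$ for $0\le s\le1/2$; $s_*\le1/2$, with strict inequality if $b>a$; and $\alpha(R)\le\beta(R)$ for all $R$;

b) if $d_L(\theta)\le d_U(\theta)$, there is $\theta'$ with $d_L(\theta')\le d_U(\theta)$ and $d_U(\theta')\le d_L(\theta)$.
\end{lemma}

The proof is given in the Appendix.

\subsection{Two Standard Tools}

For a finite family of numbers $y=(y_j)$ and $\eta>0$, the \emph{soft maximum} is $S_\eta(y)=\eta^{-1}\log\sum_je^{\eta y_j}\ge\max_jy_j$. Let $\mu_j$ be probabilities proportional to $e^{\eta y_j}$. If the numbers $\Delta_j$ lie in an interval of length $B$, then Hoeffding's lemma, see (Cesa-Bianchi and Lugosi, 2006) \cite{cbl06}, gives
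\begin{equation}\label{soft}
S_\eta(y+\Delta)\le S_\eta(y)+\sum_j\mu_j\Delta_j+\eta B^2/8 .
\end{equation}

The second tool is a change of measure. Fix a pure strategy of AT. Let $Q$ be any law of the test results, let $\theta(t)$ be the conditional $Q$-probability of a minus in test $t$, and let $i_t$ be the box tested. Put
\[
\Lambda(G)=\sum_{t:\,i_t\in G}D(\theta(t)\|b_{i_t})+\sum_{t:\,i_t\notin G}D(\theta(t)\|1-a_{i_t}).
\]

\begin{lemma}\label{change}
For every $\delta>0$ there is a constant $K_\delta$, depending only on $\delta$ and the $a_i,b_i$, with the following property. If an event $B$ and a number $L$ satisfy $Q(B\cap\{\Lambda(G)\le L\})\ge\delta$, then $P_G(B)\ge\exp\{-L-K_\delta\sqrt N\}$.
\end{lemma}

The proof is given in the Appendix.

\section{Theorem 1. Optimal Rate in the Symmetrical Model}\label{SYM}

We first consider a selection problem. After $N$ tests AT names a set $A$ of $r$ boxes, and she \emph{fails} if $|A\cap G|<g$. We assume that
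\[
1\le r\le n-1,\qquad \max(0,r-k)<g\le\min(r,h),
\]
which says that both success and failure are possible. A \emph{top set} of a vector is a set of $r$ boxes carrying its $r$ largest coordinates.

The \emph{boundary rule} always tests a box with score $x_{(r)}$ if $b\ge a$, and always tests a box with score $x_{(r+1)}$ if $a\ge b$. For $a=b$ either form may be used. At the end it names a top set of the scores.

Let $R_1$ be the largest $R\in[0,C]$ for which the numbers (\ref{ab}) satisfy
\begin{equation}\label{R1}
r\beta+\min(\alpha,\beta)\le r-g+1,\qquad (n-r)\alpha+\min(\alpha,\beta)\le h-g+1 .
\end{equation}
Clearly $R_1>0$. If $R_1<C$, at least one of these inequalities is an equality at $R=R_1$.

\begin{theorem}\label{th1}
Consider the symmetrical model under assumption (\ref{ass}).

a) For every $G$, the boundary rule fails with probability at most $\exp\{-NR_1+O(\sqrt N)\}$.

b) If $G$ is uniformly distributed, every strategy of AT fails with probability at least $\exp\{-NR_1-O(\sqrt N)\}$, uniformly over strategies.

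c) Fix $m$, with $m<n$ if $p=1$. Put $g=\min(m,h)$, and put $r=g$ if $p<1$ and $r=m$ if $p=1$. Then
\[
v_\infty(m)-v_N(m)=\exp\{-NR_1+O(\sqrt N)\}.
\]
DF attains this rate with the uniform distribution of locks. AT attains it by using the boundary rule and spreading the bombs as evenly as possible over the named set.
\end{theorem}

It suffices to prove a) and b) for $b\ge a$ and the first form of the rule. Indeed, interchange locked and unlocked boxes, pluses and minuses, and $A$ and its complement. This interchanges $a$ with $b$, $\alpha$ with $\beta$, and $k$ with $h$, and it changes the sign of the scores. It replaces $(r,g)$ by $(n-r,\,k-r+g)$. The failure event is unchanged, the two inequalities in (\ref{R1}) change places, and rank $n-r$ for $-x$ is rank $r+1$ for $x$.

So in Subsections \ref{up} and \ref{low} we assume $b\ge a$ and take $\alpha,\beta$ at $R=R_1$. By Lemma \ref{mirror}, inequalities (\ref{R1}) become
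\begin{equation}\label{R1b}
r(1-\beta)-\alpha\ge g-1,\qquad (n-r+1)\alpha\le h-g+1 .
\end{equation}
The likelihood of a failure is measured by the function
\[
F(x)=\sum_{j=1}^{g-1}x_{(j)}+\sum_{j=r+1}^{r+h-g+1}x_{(j)} .
\]
Note that $F$ contains $x_{(r+1)}$ and does not contain $x_{(r)}$.

\begin{lemma}\label{Flem}
For every vector $x$ and every set $A$ of $r$ boxes,
\[
\max\{x(G):|G|=h,\ |A\cap G|<g\}\ge F(x),
\]
with equality if $A$ is a top set of $x$.
\end{lemma}

The proof is given in the Appendix.

\subsection{Proof of Point a)}\label{up}

By (\ref{lr}) and Lemma \ref{Flem}, the probability of failure under any $G$ is at most $\E_0e^{F(x)}$, where $x$ is the final vector of scores. Put $\kappa=r(1-\alpha-\beta)/(r-1)\ge0$ if $r\ge2$, and $\kappa=0$ if $r=1$. With $\eta=N^{-1/2}$ define the potential
\[
\Phi(x)=\alpha\sum_{i=1}^nx_i+\kappa\,S_\eta\big(x(J):|J|=r-1\big).
\]

\emph{One test.} Let $\mu_J$ be the probabilities associated with this soft maximum, and let $\nu_i=\sum_{J\ni i}\mu_J$. Interchanging $i$ and $j$ in the sets $J$ shows that $x_i\ge x_j$ implies $\nu_i\ge\nu_j$. Since $\sum_i\nu_i=r-1$, the tested box $i$, which has rank $r$, satisfies $\nu_i\le(r-1)/r$. Hence $s=\alpha+\kappa\nu_i$ lies in $[\alpha,1-\beta]$, and so $\psi(s)\ge R_1$. By (\ref{soft}), the test increases $\Phi$ by at most $s\xi+\kappa\eta K^2/8$. Applying (\ref{lr}) $N$ times, we obtain
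\begin{equation}\label{pot}
\E_0e^{\Phi(x)}\le\exp\{\Phi(0)-NR_1+N\kappa\eta K^2/8\}=\exp\{-NR_1+O(\sqrt N)\}.
\end{equation}

\emph{The final state.} A test at rank $r$ leaves untouched the $r-1$ boxes above it and the $n-r$ boxes below it. Therefore $x_{(r-1)}$ never decreases and $x_{(r+1)}$ never increases. Let $U\ge0$ and $V\le0$ be their final values, with $U=0$ if $r=1$. At the moment of a test, the tested score is at least $V$ and, if $r\ge2$, at most $U$. So every final score is at least $V-K$ and, if $r\ge2$, at most $U+K$. Since $g=1$ when $r=1$, in all cases
\[
F(x)\le(g-1)(U+K)+(h-g+1)V .
\]
For $r\ge2$ we have $(\alpha+\kappa)(r-1)=r(1-\beta)-\alpha$. Thus (\ref{R1b}) gives
\[
\Phi(x)\ge(\alpha+\kappa)(r-1)U+\alpha(n-r+1)(V-K)\ge(g-1)U+(h-g+1)(V-K).
\]
Hence $F(x)\le\Phi(x)+hK$, and a) follows from (\ref{pot}). \qed

\subsection{Proof of Point b)}\label{low}

Against a fixed distribution of locks it is enough to consider a pure strategy of AT. We will construct a law $Q$ of the test results with the following property.
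\begin{equation}\label{goal}
\text{For every outcome there is $G$ with $|A\cap G|<g$ and $\Lambda(G)\le NR_1+O(1)$.}
\end{equation}
The constant will not depend on the strategy or the outcome. Given (\ref{goal}), some fixed $G$ has both properties with $Q$-probability at least $1/\binom nk$. Lemma \ref{change} then gives b).

If $R_1=C$, take $\theta(t)=\theta_{s_*}$ for all $t$. By (\ref{tilt}), $\Lambda(G)=NC$ for every $G$, and (\ref{goal}) holds. From now on $R_1<C$. The idea is to prepare a misleading scenario against the boundary rule, and to repair it whenever AT tests some other box.

\medskip
\textbf{Moves.} A \emph{move} consists of a step $\varepsilon=\pm1$, a duration $\tau>0$, a price $w$ and a probability $\theta$, such that
\begin{equation}\label{move}
\tau d_L(\theta)\le w,\qquad \tau d_U(\theta)\le w-\varepsilon .
\end{equation}
By (\ref{tilt}), each $s\in[0,1]$, $s\ne s_*$, defines a move $\M_s$ with
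\[
\varepsilon=-\operatorname{sign}\psi'(s),\qquad \tau=1/|\psi'(s)|,\qquad w=\tau\psi(s)+s\varepsilon,\qquad\theta=\theta_s .
\]
We use five moves.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
move & $\M_0$ & $\M_1$ & $\M_\alpha$ & $\M_{1-\beta}$ & $\overline\M$\\ \hline
step & $-1$ & $+1$ & $-1$ & $+1$ & $+1$\\ \hline
price & $0$ & $1$ & $\tau R_1-\alpha$ & $\tau R_1+1-\beta$ & $\tau R_1-\alpha+1$\\ \hline
\end{tabular}
\end{center}
In each column $\tau$ is the duration of that move. The \emph{mirror move} $\overline\M$ has the same duration as $\M_\alpha$. Its probability is the $\theta'$ given by Lemma \ref{mirror} b) for $\theta=\theta_\alpha$. The lemma applies because $\psi'(\alpha)>0$, and it yields (\ref{move}) for $\overline\M$. Let $\tau_{\max}$ be the largest of the five durations.

\medskip
\textbf{Plans.} A \emph{plan} $\sigma$ is a finite sequence of moves $\M_\alpha$ and $\M_{1-\beta}$. Its duration $\tau(\sigma)$ and price $w(\sigma)$ are the sums over its moves. To \emph{execute} it from a vector $y\in\mathbb Z^n$, we add the steps in order, each to a coordinate whose current value is the $r$-th largest. The final vector $y'$ is determined up to a permutation, and we put
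\[
\val(y,\sigma)=F(y')-w(\sigma).
\]

\begin{lemma}\label{start}
There is a plan $\sigma$ whose duration $T$ satisfies $N+n\tau_{\max}\le T\le N+O(1)$ and for which $\val(0,\sigma)=-TR_1$.
\end{lemma}

\begin{proof}
Let $\ell$ be a positive integer. Suppose that the first inequality in (\ref{R1b}) is an equality. Take $r\ell$ moves $\M_{1-\beta}$ followed by $\ell$ moves $\M_\alpha$. They raise $r$ coordinates to $\ell$ and then return one of them to $0$. So
\[
\val(0,\sigma)=(g-1)\ell-TR_1-r\ell(1-\beta)+\ell\alpha=-TR_1 .
\]
Otherwise the second inequality is an equality. Take $(n-r+1)\ell$ moves $\M_\alpha$. They lower $n-r+1$ coordinates to $-\ell$, and
\[
\val(0,\sigma)=-(h-g+1)\ell-TR_1+(n-r+1)\ell\alpha=-TR_1 .
\]
In both cases $T$ is proportional to $\ell$, and we take the least $\ell$ with $T\ge N+n\tau_{\max}$.
\end{proof}

The next lemma says that a move can be made at any prescribed box without loss of value or duration. Its first case interchanges the order of experiments, a device familiar from (Feldman, 1962) \cite{fel62}. Its last case is where the mirror move is needed.

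\begin{lemma}[Exchange]\label{exch}
Let $y\in\mathbb Z^n$, let $\sigma$ be a nonempty plan, and let $i$ be any box, with unit vector $e_i$. Then there are a move $\M$ among the five and a plan $\sigma'$ such that
\[
\val(y+\varepsilon(\M)e_i,\sigma')-w(\M)\ge\val(y,\sigma),\qquad \tau(\M)+\tau(\sigma')\ge\tau(\sigma).
\]
\end{lemma}

\begin{proof}
We use the following fact about integer vectors $z$.
\begin{equation}\label{obs}
\text{If $z_i\ne z_{(r)}$, then $(z\pm e_i)_{(r)}=z_{(r)}$.}
\end{equation}
Let $y=y^0,y^1,\dots,y^L$ be an execution of $\sigma$, and put $\rho_l=y^l_{(r)}$.

\emph{Case 1: $y_i=\rho_l$ for some $l<L$.} Take the least such $l$. The first $l$ moves do not touch box $i$, and we may assume that move $l+1$ is applied to box $i$. Let $\M$ be this move, and let $\sigma'$ be $\sigma$ with this move deleted. By (\ref{obs}), when we start from $y+\varepsilon(\M)e_i$, the first $l$ moves can be applied to the same boxes as before. They lead to $y^{l+1}$, and the rest of the execution is unchanged. Both claims hold with equality.

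\smallskip
In the remaining cases $y_i\ne\rho_l$ for all $l<L$. Then box $i$ is never touched. By (\ref{obs}), for every $l\le L$ the first $l$ moves lead from $y\pm e_i$ to $y^l\pm e_i$.

\smallskip
\emph{Case 2: $y_i>\rho_{L-1}$ or $y_i<\rho_L$.} A move at rank $r$ cannot increase the $(r+1)$-th largest coordinate, so $y^L_{(r+1)}\le\rho_{L-1}$. Therefore either $y_i-1\ge y^L_{(r+1)}$ or $y_i+1\le y^L_{(r)}$. In both situations a top set $A'$ of $y^L$ is also a top set of $y^L\pm e_i$. By Lemma \ref{Flem} there is $G$ with $|A'\cap G|<g$ and $y^L(G)=F(y^L)$. Keep $\sigma'=\sigma$. If $i\in G$, the same lemma gives $F(y^L+e_i)\ge F(y^L)+1$, and we take $\M=\M_1$. If $i\notin G$, it gives $F(y^L-e_i)\ge F(y^L)$, and we take $\M=\M_0$.

\smallskip
\emph{Case 3: $\rho_L\le y_i<\rho_{L-1}$.} The last move lowered the $r$-th largest coordinate. So this move is $\M_\alpha$, and the vector $z=y^{L-1}$ satisfies $z_i=z_{(r+1)}=z_{(r)}-1$. After ordering, $y^L$ differs from $z$ only in position $r$. Hence $F(y^L)=F(z)$. After ordering, $z+e_i$ differs from $z$ only in position $r+1$, where it is larger by one. Hence $F(z+e_i)=F(z)+1$. Take $\M=\overline\M$, and let $\sigma'$ be $\sigma$ without its last move. Since $\overline\M$ has the duration of $\M_\alpha$ and costs one unit more, both claims hold with equality.
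\end{proof}

\textbf{Construction of $Q$.} We maintain an auxiliary vector $y\in\mathbb Z^n$, initially $0$, and a plan $\sigma$, initially the one from Lemma \ref{start}. Each box has a \emph{tape}, initially empty. A tape is a list of moves laid end to end on the half-line $[0,\infty)$, each occupying an interval of length equal to its duration.

Suppose that AT calls for the $l$-th test of box $i$. As long as the tape of this box is shorter than $l$, we apply Lemma \ref{exch}, append $\M$ to the tape, and replace $(y,\sigma)$ by $(y+\varepsilon(\M)e_i,\sigma')$. Then we let the probability of a minus in this test be the average, over the interval $[l-1,l]$, of the probabilities $\theta$ on the tape. This defines $Q$.

By Lemmas \ref{start} and \ref{exch}, at all times
\begin{equation}\label{inv}
\tau(\sigma)+(\text{length of all tapes})\ge T,\qquad
\val(y,\sigma)-(\text{price of all tapes})\ge-TR_1 .
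\end{equation}
The length of each tape is less than $\tau_{\max}$ plus the number of tests called for at that box. So the total length is less than $N+n\tau_{\max}\le T$. By (\ref{inv}) the plan is never empty, and Lemma \ref{exch} is always applicable.

After the last test AT names $A$. We execute the remaining plan from $y$, appending each move to the tape of the box to which it is applied. Let $y'$ be the resulting vector and $W$ the price of all tapes. Then $y'_i$ is the sum of the steps on tape $i$, and $F(y')-W\ge-TR_1$ by (\ref{inv}).

By Lemma \ref{Flem} there is $G$ with $|A\cap G|<g$ and $y'(G)\ge F(y')$. Since $d_L$ and $d_U$ are convex and nonnegative, the contribution of box $i$ to $\Lambda(G)$ is at most the sum over its tape of $\tau d_U(\theta)$ if $i\in G$, and of $\tau d_L(\theta)$ if $i\notin G$. Thus (\ref{move}) gives
\[
\Lambda(G)\le W-y'(G)\le W-F(y')\le TR_1=NR_1+O(1).
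\]
This is (\ref{goal}), and b) is proved. \qed

\subsection{Proof of Point c)}

If $|A\cap G|=g$, then spreading the bombs as evenly as possible over $A$ gives damage $v_\infty(m)$. So by a) AT can guarantee $v_\infty(m)-h\exp\{-NR_1+O(\sqrt N)\}$.

Conversely, we associate an $r$-set $A$ with every allocation $u$. Suppose first that $p<1$ or $m\le h$. An allocation that is best against $G$ then occupies exactly $r=g$ boxes, all of them in $G$. Let $A$ be the set of occupied boxes if there are $r$ of them, and any $r$-set otherwise. If $p=1$ and $m>h$, a best allocation occupies every box of $G$. Let $A$ be any $r$-set containing the occupied boxes.

In both cases, $|A\cap G|<g$ implies that $u$ is not best against $G$. There are finitely many pairs $(u,G)$, so the damage then falls short of $v_\infty(m)$ by at least a positive constant. Point b) now gives the matching bound. \qed

\subsection{Application of Theorem \ref{th1}}

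For $a=b$ we have $\alpha=\beta$ and $s_*=1/2$, so (\ref{R1}) gives
\[
R_1=\psi\Big(\min\Big\{\frac12,\ \frac{r-g+1}{r+1},\ \frac{h-g+1}{n-r+1}\Big\}\Big).
\]
For $n=3$ and $h=r=g=1$ this is $\psi(1/3)$, the exponent of \cite{ber64}. For $a\ne b$, finding $R_1$ requires solving one equation in one variable.

\begin{example}
Take the parameters of Example $A(7,3)$ in \cite{son23}: $n=7$, $k=3$, $a=7/12$, $b=9/12$ and $p=0.6$. For $m\ge4$ we have $r=g=4$. Since $b>a$, AT always tests the box with the fourth highest score. The binding condition is $4\beta+\alpha=1$, which gives $\alpha\approx0.189$, $\beta\approx0.203$ and $R_1\approx0.0381$.

If instead every box is tested $N/7$ times, the hardest pairs of sets $G$ differ by moving one lock. The theorem of (Chernoff, 1952) \cite{che52} then gives the rate $\frac27\psi(\frac12)\approx0.0174$. So, in the limit, equal testing needs about $2.2$ times as many tests for the same shortfall.
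\end{example}

\begin{remark}
The side of the boundary matters. Let $n=2$, $k=r=g=1$ and $b>a$, so that $R_1=C>\psi(1/2)$. Suppose AT always tests the box with the lower score, and put $Z=|x_1-x_2|$. Under the uniform prior she fails with probability at least
\[
\tfrac12\E_0e^{\min(x_1,x_2)}=\tfrac12e^{-N\psi(1/2)}\,\widetilde\E e^{-Z/2},
\]
where under $\widetilde\E$ every test gives a minus with probability $\theta_{1/2}$. A test replaces $Z$ by $|Z-\xi|$, and $\widetilde\E\xi=-\psi'(1/2)>0$. Hence $\widetilde\E Z^2\le NK^2$ after $N$ tests. By Jensen's inequality, the rate of this rule is at most $\psi(1/2)<R_1$.
\end{remark}

\section{Theorem 2. Tests Versus Bombs}\label{TRADE}

Now let $c_i=1$ and $p<1$, and allow the tests to differ between boxes. Put $\lambda=-\log(1-p)$. The quantity $h-v_N(m)$ is the expected number of unlocked boxes that survive in equilibrium. Let $\mathcal P$ be the polytope of pairs of vectors $(s,t)$ with
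\[
0\le t_i\le s_i\le1,\qquad\sum_is_i=h,\qquad\sum_it_i=1,
\]
and define
\begin{equation}\label{R2}
R_2(N,m)=\min_{(s,t)\in\mathcal P}\Big[N\max_i\psi_i(s_i)+\lambda m\max_it_i\Big].
\end{equation}

Consider a distribution $\mu$ on the pairs $(G,j)$ with $j\in G$, where $j$ is thought of as a surviving box. Its \emph{marginals} $s_i=\mu(i\in G)$ and $t_i=\mu(j=i)$ form a point of $\mathcal P$. Every point of $\mathcal P$ arises in this way. Indeed, the rows $(t_i,\,s_i-t_i,\,1-s_i)$ form a nonnegative matrix with row sums $1$ and column sums $1$, $h-1$ and $k$. Such matrices form a transportation polytope, whose vertices are integral and so correspond to pairs $(G,j)$.

The \emph{tempered rule} keeps the scores $x$ and a real vector $u$ of reserved bombs, initially $0$. Put $\eta=\sqrt N/(N+m)$. Each of the $N$ rounds has three steps.

1. Calculate the marginals $(s,t)$ of the distribution $\mu(G,j)\propto\exp\{\eta(x(G)-\lambda u_j)\}$.

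2. Add $m/N$ to $u_i$ for a box $i$ with the largest $t_i$.

3. Test a box with the largest $\psi_i(s_i)$.

At the end, put $\lfloor u_i\rfloor$ bombs into box $i$ and the remaining bombs anywhere. The marginals in step 1 are expressed through elementary symmetric polynomials of the numbers $e^{\eta x_i}$. So a round takes a number of arithmetic operations polynomial in $n$, and the minimization in (\ref{R2}) is never carried out.

\begin{theorem}\label{th2}
Let $c_i=1$ for all $i$, let $p<1$, and assume (\ref{ass}). For all $N,m\ge1$,
\[
\binom nk^{-1}e^{-R_2(N,m)}\ \le\ h-v_N(m)\ \le\ \exp\Big\{-R_2(N,m)+O\Big(\frac{N+m}{\sqrt N}\Big)\Big\}.
\]
The uniform distribution of locks guarantees the left inequality. The tempered rule guarantees the right one against every $G$.
\end{theorem}

Since $R_2(N,m)\ge\lambda m/n$, the theorem gives $\log(h-v_N(m))\sim-R_2(N,m)$ whenever $N\to\infty$ and $m/\sqrt N\to\infty$. The proof of the right inequality uses the exponential weights method \cite{cbl06}, in the spirit of (Blackwell, 1956) \cite{bla56}.

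\begin{proof}
By (\ref{lr}), the expected number of surviving unlocked boxes under $G$ is
\begin{equation}\label{surv}
\sum_{j\in G}\E_0e^{x(G)-\lambda u_j},
\end{equation}
where $x$ and $u$ are the final scores and the final allocation.

\emph{Left inequality.} Let $(s,t)$ attain the minimum in (\ref{R2}), and let $\mu$ have these marginals. A maximum is at least a $\mu$-average. So for every strategy
\[
\sum_G\sum_{j\in G}e^{x(G)-\lambda u_j}\ge\exp\Big\{\sum_is_ix_i-\lambda\sum_it_iu_i\Big\}
\ge\exp\Big\{\sum_is_ix_i-\lambda m\max_it_i\Big\}.
\]
By (\ref{lr}), each test multiplies the conditional expectation of $\exp\sum_is_ix_i$ by at least $\exp\{-\max_i\psi_i(s_i)\}$. Hence the sum of (\ref{surv}) over all $G$ is at least $e^{-R_2(N,m)}$.

\emph{Right inequality.} Let $\Phi$ be the soft maximum $S_\eta$ of the numbers $x(G)-\lambda u_j$ over all pairs $(G,j)$, where $u$ is now the vector of reserved bombs. Suppose that a round reserves bombs for box $l$ and tests box $i$. By (\ref{soft}), it increases $\Phi$ by at most
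\[
s_i\xi-\lambda t_l\,m/N+\eta(K+\lambda m/N)^2/8 .
\]
The current marginals belong to $\mathcal P$. So the choice of $i$ and $l$ gives $\psi_i(s_i)+\lambda t_l\,m/N\ge R_2(N,m)/N$. Applying (\ref{lr}) in each round, we obtain for the final value of $\Phi$
\[
\log\E_0e^\Phi\le\frac1\eta\log\Big[h\binom nk\Big]-R_2(N,m)+\frac{\eta(KN+\lambda m)^2}{8N}.
\]
The first and last terms are $O((N+m)/\sqrt N)$. Rounding $u$ down costs a factor of at most $e^\lambda$, so (\ref{surv}) is at most $he^\lambda\,\E_0e^\Phi$ for every $G$.
\end{proof}

The function $R_2$ is a minimum of linear functions of $(N,m)$. So dividing a large budget between tests and bombs, to maximize the rate, is a concave problem in one variable. In the following case the answer is explicit.

\begin{corollary}
Consider the symmetrical model with $p<1$ and $k=n-1$.

a) $R_2(N,m)=\min\{\lambda m,\ \lambda m/n+N\psi(1/n)\}$.

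b) Let a bomb cost $1$ and a test cost $\gamma>0$, and maximize $R_2$ over real $N,m\ge0$ with $\gamma N+m$ fixed. If $\gamma\ge n\psi(1/n)/\lambda$, the maximum is attained with no tests. Otherwise it is attained at $N/m=\lambda(1-1/n)/\psi(1/n)$.
\end{corollary}

\begin{proof}
a) Here $h=1$, so $t=s$. With $z=\max_is_i\in[1/n,1]$, the bracket in (\ref{R2}) is at least $N\psi(z)+\lambda mz$. This function is concave, so it is smallest at an endpoint. The two endpoint values are attained by the uniform vector and by a unit vector.

b) Along the budget line the first term in a) decreases in $N$. The second is linear with slope $\psi(1/n)-\gamma\lambda/n$, and it is the smaller term at $N=0$. So the maximum is at $N=0$ if this slope is not positive, and otherwise at the point where the two terms are equal.
\end{proof}

\begin{example}
For $n=3$, $k=2$, $a=7/12$, $b=9/12$ and $p=0.6$ we have $\psi(1/3)\approx0.0548$ and $\lambda\approx0.916$. Tests improve the rate only if a test costs less than about $0.18$ of a bomb. In that case AT should buy about $11$ tests per bomb, however cheap the tests are.
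\end{example}

\section{Theorem 3. Unequal Values}\label{UNEQ}

If $c_k>c_{k+1}$, then with visible locks DF protects boxes $1,\dots,k$. Put $G_0=\{k+1,\dots,n\}$. Suppose that the best allocation $u^*$ of $m$ bombs against $G_0$ is unique. For $p<1$ or $m\le h$, both assumptions hold for almost every vector of values. Let $I$ be the set of boxes occupied by $u^*$. Uniqueness implies $k+1\in I\subseteq G_0$, since otherwise bombs could be moved without loss.

\begin{theorem}\label{th3}
Fix $m$ and assume (\ref{ass}). If $c_k>c_{k+1}$ and $u^*$ is unique, then $v_\infty(m)-v_N(m)=\exp\{-NR_3+O(\sqrt N)\}$, where
\[
R_3=\max\Big\{\min_{l\le k}D(b_l\|1-a_l),\ \min_{i\in I}D(1-a_i\|b_i)\Big\}.
\]
\end{theorem}

The proof combines the argument of Stein's lemma with the scheme of estimating first and verifying afterwards, which goes back to \cite{che59}.

\begin{proof}
Every $G\ne G_0$ contains a box $l\le k$. The ordered values of its boxes dominate those of $G_0$, strictly in the first place. Transferring $u^*$ to $G$ by rank shows that the best damage against $G$ is strictly greater than $v_\infty(m)$.

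\emph{Strategies of AT.} She tests every box $\lceil\sqrt N\rceil$ times and lets $\widehat G$ consist of the $h$ boxes with the highest scores. By the law of large numbers, $P_G(\widehat G=G)\to1$. Let $N'=N-n\lceil\sqrt N\rceil$, and let $z$ be a large constant.

In the first strategy, if $\widehat G$ contains a box $l\le k$, she spends the remaining $N'$ tests on one such box. If their increments add up to at least $N'D(b_l\|1-a_l)-z\sqrt N$, she uses a best allocation against $\widehat G$. In all other cases she uses $u^*$.

Under $G_0$ the chosen box is locked, so $e^\xi$ has mean one. By Markov's inequality she leaves $u^*$ with probability at most $\exp\{-N\min_{l\le k}D(b_l\|1-a_l)+O(\sqrt N)\}$. Under $G\ne G_0$, by Chebyshev's inequality, she uses a best allocation against $G$ with probability at least $1-K^2/z^2-o(1)$. For large $z$ and $N$ her expected damage then exceeds $v_\infty(m)$.

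In the second strategy, if there is a box $i\in I\setminus\widehat G$, she spends the remaining tests on one such box. She uses a best allocation against $\widehat G$ if their increments add up to at most $-N'D(1-a_i\|b_i)+z\sqrt N$, and uses $u^*$ in all other cases. If $I\subseteq G$, then $u^*$ gives damage $v_\infty(m)$ and $e^{-\xi}$ has mean one. So she leaves $u^*$ with probability at most $\exp\{-N\min_{i\in I}D(1-a_i\|b_i)+O(\sqrt N)\}$. For any other $G$ her expected damage exceeds $v_\infty(m)$, as before. The better of the two strategies gives the rate $R_3$.

\emph{Converse.} Let $l$ and $i$ attain the two minima in $R_3$, and put $G_1=(G_0\setminus\{i\})\cup\{l\}$. Take an optimal mixed strategy of AT, and let $B$ be the event that her allocation differs from $u^*$. Against $G_1$ the allocation $u^*$ gives at most $v_\infty(m)-c_ip$, while $v_N(m)\to v_\infty(m)$. Hence $P_{G_1}(B)\ge2\delta$ for some $\delta>0$ and all large $N$. So with probability at least $\delta$ AT uses a pure strategy for which $P_{G_1}(B)\ge\delta$.

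For each such pure strategy apply Lemma \ref{change} with $Q=P_{G_1}$ and $G=G_0$. Only tests of boxes $l$ and $i$ contribute to $\Lambda(G_0)$, each at most $R_3$. Thus, for the mixed strategy, $P_{G_0}(B)\ge\delta\exp\{-NR_3-K_\delta\sqrt N\}$. By the uniqueness of $u^*$, on $B$ the damage against $G_0$ falls short of $v_\infty(m)$ by at least a positive constant.
\end{proof}

For identical tests $R_3=\max\{\psi'(0),-\psi'(1)\}>C\ge R_1$. So secrecy keeps its worth much longer when the boxes have equal values.

\section{Some Considerations and Generalizations. Open Problems}\label{GEN}

The proof of Theorem \ref{th1} uses the binary form of the test only through Lemma \ref{mirror} a). It applies to any informative test with finitely many results, all of positive probability in both states, for which $\psi(s)-\psi(1-s)$ has one sign on $[0,1/2]$. Without this condition the mirror move may not exist. We do not know whether a rule that uses the deadline can then beat (\ref{R1}).

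For fixed $m$, the rate remains open when $c_k=c_{k+1}$ but the model is not symmetrical. We have also not determined the subexponential factors, or the exactly optimal strategies for finite $N$ and $a\ne b$. Finally, AT in our model sees no explosions until all bombs are placed, and DF cannot move the locks. Removing either restriction gives a different game.

\section{Appendix. Some Technical Proofs}

\begin{proof}[Proof of Lemma \ref{mirror}]
a) Put $\lambda_1=\log\frac b{1-a}>0$, $\lambda_2=\log\frac a{1-b}>0$ and $\varphi=e^{-\psi}$. Then
\[
\varphi(\tfrac12+t)-\varphi(\tfrac12-t)=2\sqrt{b(1-a)}\,\sinh(\lambda_1t)-2\sqrt{a(1-b)}\,\sinh(\lambda_2t).
\]
Since $a(1-a)-b(1-b)=(b-a)(a+b-1)\ge0$, we have $\lambda_2\ge\lambda_1$. The function $y\coth y$ increases for $y>0$. So the ratio $\sinh(\lambda_2t)/\sinh(\lambda_1t)$ is nondecreasing for $t>0$, and strictly increasing if $b>a$.

The displayed difference vanishes at $t=1/2$, because $\varphi(0)=\varphi(1)=1$. It is therefore nonnegative on $[0,1/2]$, which is the first claim. Its derivative at $t=0$ is nonnegative, and positive if $b>a$. This gives the claims about $s_*$.

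If $\beta\ge s_*$, then $\alpha\le\beta$. Otherwise $\psi(\beta)\ge\psi(1-\beta)=\psi(\alpha)$, and $\psi$ increases on $[0,s_*]$, so again $\alpha\le\beta$.

b) Let $\mathcal R$ be the set of pairs $(y,z)$ such that $d_L(\theta')\le y$ and $d_U(\theta')\le z$ for some $\theta'\in[0,1]$. It is closed and convex, and it is stable under increasing either coordinate. By the separation theorem and (\ref{var}), $(y,z)\in\mathcal R$ if and only if $(1-s)y+sz\ge\psi(s)$ for all $s\in[0,1]$.

Take $y=d_L(\theta)\le z=d_U(\theta)$. For $s\le1/2$ we have $(1-s)z+sy\ge(1-s)y+sz\ge\psi(s)$. For $s\ge1/2$ we have $(1-s)z+sy\ge\psi(1-s)\ge\psi(s)$ by a). Hence $(z,y)\in\mathcal R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{change}]
The logarithm $Z$ of $dQ/dP_G$ is a sum of $N$ terms, one for each test. Under $Q$, their conditional means given the past add up to $\Lambda(G)$. Their conditional second moments are at most a constant $K'$, because $\theta\log^2\theta$ is bounded on $[0,1]$ and (\ref{ass}) holds. So $Z-\Lambda(G)$ is a sum of martingale differences with variance at most $K'N$.

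Put $z=\sqrt{2K'/\delta}$. By Chebyshev's inequality, the event $B\cap\{Z\le L+z\sqrt N\}$ has $Q$-probability at least $\delta/2$. Its $P_G$-probability is therefore at least $(\delta/2)\exp\{-L-z\sqrt N\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Flem}]
Fix a ranking of the boxes by $x$, and let $H$ consist of the first $r+h-g+1$ of them. Choose $h-g+1$ boxes in $H\setminus A$, and add the $g-1$ best ranked boxes not yet chosen. The resulting set $G$ satisfies $|A\cap G|<g$, lies in $H$, and contains the boxes of ranks $1,\dots,g-1$. The sum over its other $h-g+1$ members is at least the sum over the last $h-g+1$ boxes of $H$. Hence $x(G)\ge F(x)$.

Now let $A$ be a top set and $|A\cap G|<g$. Then $G$ has at least $h-g+1$ members outside $A$. Any $h-g+1$ of them contribute at most the second sum in $F$. The other $g-1$ members of $G$ contribute at most the first sum.
\end{proof}

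\end{document}
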